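# Optimal Block Sizes for Term Sparsity in Symmetry-Adapted Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When term sparsity is exploited in a symmetry-adapted basis, the size of the semidefinite blocks depends on the basis and on the chordal extension. We optimize over both choices for periodic problems, that is, finite-range models on the finite quotients of a finitely generated group $\Gamma$. The ring and the torus grid correspond to $\Gamma=\mathbb Z$ and $\Gamma=\mathbb Z^2$. For connected models and groups that are linear in characteristic zero, we prove that the blocks of the first sparsity step can be kept bounded if and only if $\Gamma$ is virtually abelian-by-cyclic. For maximal chordal extensions, the condition is that $\Gamma$ be virtually abelian. Unbounded blocks cannot grow slowly. For one exceptional family of nilpotent groups, the optimal size has order $d^{1/3}$ in the dimension $d$ of the irreducible representation. For all remaining groups, it has order at least $d^{1/2}$ infinitely often, and this exponent is sharp.

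## 1 Introduction

The cost of a semidefinite program (SDP) is largely governed by its biggest block. This article determines, for a broad class of symmetric polynomial optimization problems, when symmetry and term sparsity together make that block independent of the size of the problem. The answer depends only on the group (Theorem 4.1).

**Background.** The moment-sums of squares hierarchy [Las01] of an invariant problem is block diagonal in a symmetry-adapted basis [GP04, RTAL13]. Term sparsity [WML21] splits matrices along the cliques of a chordal extension of the term sparsity pattern (tsp) graph. Klep, Magron, Metzlaff and Wang [KMMW25] combine the two by building the tsp graph on a symmetry-adapted basis. For quartics on a ring and on a torus grid, they observe that the maximal block size appears to stabilize at the first sparsity step when diagonal squares are omitted. They also point out that the basis is not canonical.

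Brosch and Schmucker [BS26] proceed in the opposite order and use invariant chordal extensions of the monomial graph. Block diagonalization and chordal decomposition are also combined numerically in [MZSP19].

The groups in the two benchmarks have irreducible representations of dimension at most two. On other lattices, these dimensions grow and the choice of basis matters. We therefore ask: *on which lattices can the basis be chosen so that the block size stabilizes?* We know of no earlier treatment of this question.

**Contributions.** We answer it for all finitely generated linear groups in characteristic zero. The proof has three parts:

1. a slowly growing flag in a representation yields a basis with a banded tsp graph;
2. small cliques in *any* basis yield an almost invariant subspace;
3. in $p$-adic congruence quotients, such subspaces yield short integer vectors close to a fixed $p$-adic subspace, which Diophantine arguments exclude.

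The second part uses conjugation of projections, as do Lubotzky and Zelmanov [LZ08] and Harrow [Har08] for dimension and quantum expanders. Its averaging argument is a linear version of one for vertex-transitive graphs [BSz92]. Graphs of matrix tuples in varying bases are studied in [LQWWZ22].

The closest classifications are those of groups with irreducible representations of bounded degree [IP64] and of Lie algebras with coadjoint orbits of dimension at most two [ACL95]. Our class is different: it contains the Heisenberg group, but neither $\mathrm{SL}_2(\mathbb Z)$ nor the free two-step nilpotent group on three generators.

**Structure of the article.** Section 2 defines the problems and the optimal block sizes. Section 3 bounds these sizes for a single representation, and Section 4 proves the classification. Section 5 discusses its scope. A word length estimate is deferred to Appendix A.

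## 2 Preliminary Background on Periodic Problems

Let $\Gamma$ be a group with a finite generating set $S=S^{-1}\ni1$. We write $|\gamma|$ for the word length in $\Gamma$ and in its quotients, and set $\mathrm e(y):=\exp(2\pi\mathrm iy)$. A group is **abelian-by-cyclic** if it has an abelian normal subgroup with cyclic, possibly trivial, quotient. It has a property **virtually** if a subgroup of finite index has it.

The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, never depend on the finite quotient, the representation or the relaxation order.

### 2.1 Local Models

A **local model** consists of real polynomials $F_0,\dots,F_\ell$ in variables $x_{\gamma,i}$, where $\gamma\in\Gamma$ and $1\le i\le q$. A finite quotient $\mathcal G$ of $\Gamma$ acts on the $n=q|\mathcal G|$ variables $x_{\tau,i}$, $\tau\in\mathcal G$, by $\sigma x_{\tau,i}=x_{\sigma\tau,i}$. Reading the indices of the $F_k$ in $\mathcal G$, we obtain the invariant problem

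$$\inf\{f(X)\mid g_1(X)\ge0,\dots,g_\ell(X)\ge0\},\qquad f:=\sum_{\sigma\in\mathcal G}\sigma F_0,\qquad g_k:=\sum_{\sigma\in\mathcal G}\sigma F_k.\tag{POP}$$

A **term** is a monomial that occurs in one of $f,g_1,\dots,g_\ell$.

A finite set $\mathcal E$ of triples $(i,j,\gamma)$ defines a **periodic graph** on $\Gamma\times\{1,\dots,q\}$ with edges $\{(\sigma,i),(\sigma\gamma,j)\}$. Its **Ising quartic** is given by

$$F_0=\sum_{i=1}^q\big(c_1x_{1,i}^4+c_2x_{1,i}^2\big)+\sum_{(i,j,\gamma)\in\mathcal E}\big(c_3x_{1,i}^2x_{\gamma,j}^2+c_4x_{1,i}x_{\gamma,j}\big).$$

For $q=1$ and $\Gamma=\mathbb Z$ or $\mathbb Z^2$, this recovers the ring and torus quartics of [KMMW25] with their translation symmetry.

**Definition 2.1.** A local model is **connected** if there is a connected periodic graph, with $i\ne j$ in all its triples, such that all $x_{1,i}^2$ and all $x_{1,i}x_{\gamma,j}$ with $(i,j,\gamma)\in\mathcal E$ are terms for every $\mathcal G$.

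Every $\Gamma$ has connected models, such as the Ising quartic with $q=2$, $\mathcal E=\{(1,2,s)\mid s\in S\}$ and $c_2c_4\ne0$. Connectedness is needed only for lower bounds.

### 2.2 Term Sparsity in a Symmetry-Adapted Basis

Throughout, $\vartheta:\mathcal G\to\mathrm O(V)$ denotes a real irreducible representation of a finite quotient of $\Gamma$. A **symmetry-adapted basis** for $\vartheta$ is any homogeneous $\mathbb R$-basis of the equivariant polynomial maps $w:\mathbb R^n\to V$. For the trivial representation, we always take the orbit sums of monomials.

The first coordinates $w_1$ are the basis polynomials of [KMMW25], in real form. By Schur's Lemma, the Reynolds operator sends $w_1w_1'$ to $\langle w,w'\rangle/\dim\vartheta$.

Set $g_0:=1$ and let $r$ be a relaxation order, so that $2r$ bounds the degrees of the data. The nodes of the **tsp graph** $\mathrm G^\vartheta_{r,k}$ are the basis elements of degree at most $r-\lceil\deg(g_k)/2\rceil$. Two distinct nodes $w,w'$ are adjacent if some term occurs in $\langle w,w'\rangle g_k$. This is the graph of sparsity order one without diagonal squares [KMMW25, Def. 3.3, Rem. 3.4].

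The SDP has one block for each maximal clique of a chosen chordal extension. The maximal extension completes the connected components.

**Definition 2.2.** The **optimal block size** $\beta(\vartheta)$ is the least $b$ such that, for some symmetry-adapted basis, every graph $\mathrm G^\vartheta_{r,k}$ has a chordal extension with cliques of size at most $b$. The number $\overline\beta(\vartheta)$ is defined in the same way with maximal chordal extensions.

**Remark 2.3.** Our lower bounds use only the linear nodes of $\mathrm G^\vartheta_{r,0}$. They therefore hold for each single $r$. They also hold with diagonal squares and at higher sparsity orders, because these only add edges.

## 3 Block Sizes for a Single Representation

### 3.1 Flags and Banded Graphs

An **$S$-flag of step $b$** in $V$ is an increasing sequence of subspaces $V_j$, equal to $0$ for $j<0$ and to $V$ for large $j$, such that

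$$sV_j\subseteq V_{j+1}\quad(s\in S)\qquad\text{and}\qquad\dim(V_j/V_{j-1})\le b.$$

**Proposition 3.1.** *For every local model, $\overline\beta(\vartheta)\le C\dim\vartheta$. If $V$ has an $S$-flag of step $b$, then $\beta(\vartheta)\le Cb$, with a basis that does not depend on $F_0,\dots,F_\ell$.*

*Proof.* Call a monomial active if it divides a term. The active monomials form a bounded number of orbits. There is a constant $D$ such that $|\sigma^{-1}\sigma'|\le D$ whenever $x_{\sigma,i}$ and $x_{\sigma',j}$ occur in the same active monomial.

For trivial $\vartheta$, only active orbit sums can have neighbors, and the claims follow. Let $\vartheta$ be nontrivial. In each orbit of nonconstant monomials, choose a representative $m$ that contains some $x_{1,i}$, and let $\mathcal G_m$ be its stabilizer. The equivariant maps supported on this orbit are

$$w_{m,v}=\sum_{\sigma\in\mathcal G/\mathcal G_m}(\sigma m)\,\vartheta(\sigma)v,\qquad v\in V^{\mathcal G_m}.$$

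Let $v$ run through an orthonormal basis adapted to the subspaces $V^{\mathcal G_m}\cap V_j$. The **level** of $w_{m,v}$ is the least $j$ with $v\in V_j$. Each orbit contributes at most $b$ nodes to each level.

If $m$ is active, all elements of $\mathcal G_m$ have length at most $D$. Averaging over $\mathcal G_m$ thus maps $V_{j-1-D}$ into $V^{\mathcal G_m}\cap V_{j-1}$. Consequently, a vector $v$ of level $j$ is orthogonal to $V_{j-1-D}$.

Let $w_{m,v}$ and $w_{m',v'}$ be adjacent, with levels $j\ge j'$. Then there are $\sigma,\sigma'$ such that $(\sigma m)(\sigma'm')$ is active and $\langle v,\vartheta(\sigma^{-1}\sigma')v'\rangle\ne0$. In particular, $m$ and $m'$ are active and $\vartheta(\sigma^{-1}\sigma')v'\in V_{j'+D}$. Hence $j-j'\le2D$.

Every tsp graph is therefore contained in the **band graph**, which joins two nodes on active orbits if their levels differ by at most $2D$. This is an interval graph, hence chordal, and its cliques have size $O(b)$. At most $C\dim\vartheta$ nodes are not isolated, which gives the bound on $\overline\beta$. $\square$

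**Remark 3.2.** The band graph retains the sparse certificates of the monomial basis. Let $\mathbf Q\succeq0$ be an invariant Gram matrix with $\mathbf Q_{m,m'}=0$ unless $m=m'$ or $mm'$ is active. Normalize the elements $w=\sum_m w_m\,m$ above to be orthonormal. Up to positive factors, block diagonalization turns $\mathbf Q$ into the matrices with entries $\sum_{m,m'}\mathbf Q_{m,m'}\langle w_m,w'_{m'}\rangle$. By the proof above, these are supported on the band graph. By [AHMR88], they are sums of positive semidefinite matrices supported on its cliques.

**Proposition 3.3.** *Fix a local model and a subgroup $\Gamma_0$ of finite index in $\Gamma$.*

1. *If $\Gamma_0$ is abelian, then $\overline\beta$ is bounded.*
2. *If $\Gamma_0$ is abelian-by-cyclic, then $\beta$ is bounded.*
3. *If $\Gamma_0$ modulo its center is abelian and generated by $t\ge2$ elements, then $\beta(\vartheta)=O((\dim\vartheta)^{1-2/t})$.*

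*Proof.* Let $\mathcal T$ be a left transversal of $\Gamma_0$, set $S_0:=\Gamma_0\cap\mathcal T^{-1}S\mathcal T$, and let $V'\subseteq V$ be an irreducible $\Gamma_0$-submodule. Then $V=\sum_{\tau\in\mathcal T}\tau V'$. In case 1 we have $\dim V'\le2$, and the claim follows from Proposition 3.1.

An $S_0$-flag $(V'_j)$ of step $b$ in $V'$ gives the $S$-flag $(\sum_\tau\tau V'_j)$ of step $|\mathcal T|b$ in $V$. It thus suffices to construct flags in $V'$.

In case 2, write $\Gamma_0=\langle z\rangle A$ with $A$ abelian and normal. Choose $D\ge1$ with $S_0\subseteq\bigcup_{|i|\le D}z^iA$. Let $W\subseteq V'$ be an irreducible $A$-submodule, so that $\dim W\le2$. Every $z^iW$ is $A$-stable, and $V'_j:=\sum_{|i|\le Dj}z^iW$ is an $S_0$-flag of step $4D$.

In case 3, let $\rho$ be a complex irreducible constituent of $V'$, of dimension $d$, and let $Z_\rho\subseteq\Gamma_0$ be the subgroup acting by scalars. Write $\Gamma_0/Z_\rho=\mathbb Z^t/\Lambda$. The scalars $\rho([\gamma,h])$ define a nondegenerate pairing on this group. The character of $\rho$ therefore vanishes outside $Z_\rho$, and character orthogonality gives $[\mathbb Z^t:\Lambda]=d^2$.

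We may assume $d^2>2^t$. Then the pairing takes a nonreal value, so $\rho$ has no real form and $V'$ is the real space underlying $\rho$.

By Minkowski's theorem, the dual lattice $\Lambda^*$ contains some $\xi\ne0$ with $|\xi|=O(d^{-2/t})$. The character $\psi(y)=\mathrm e(\xi\cdot y)$ of $\mathbb Z^t/\Lambda$ has order $o\ge1/|\xi|$, and equals $\rho([\,\cdot\,,h])$ for some $h$. The group $\Gamma_0$ permutes the eigenspaces of $\rho(h)$ transitively. Their eigenvalues are $o$ equally spaced points of the unit circle, each of multiplicity $d/o$, and elements of $S_0$ rotate them by angles at most $C|\xi|$.

Let $V'_j$ be the sum of the eigenspaces with eigenvalue within angle $Cj|\xi|$ of $1$. This is an $S_0$-flag of step $O((o|\xi|+1)d/o)=O(d^{1-2/t})$. $\square$

### 3.2 Example

Let $\mathcal G$ be the Heisenberg group of order $p^3$, with $p$ an odd prime. Consider the Ising quartic on its Cayley graph for the two standard generators, with $c_2c_4\neq0$. In each nonlinear complex irreducible representation, the generators act on $\mathbb C^p$ as a cyclic shift $\mathbf X$ and a diagonal matrix $\mathbf Z$.

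Take the real basis $\{e_j,\mathrm ie_j\}$. The tsp graph on the linear nodes is the pattern of $\mathbf X+\mathbf X^{-1}$ and $\mathbf Z+\mathbf Z^{-1}$, namely two disjoint $p$-cycles. It has a chordal extension with cliques of size $3$, while its maximal extension has cliques of size $p$. By Proposition 3.3, all other blocks can also be bounded independently of $p$ and $r$.

In contrast, an invariant chordal extension of the monomial Cayley graph is complete [BS26, Cor. 2.2]. Symmetry reduction applied afterwards leaves a block of size at least $p$.

### 3.3 Separators and Almost Invariant Subspaces

Assume from now on that the model is connected. The linear equivariant maps are $\sum_{\sigma,i}x_{\sigma,i}\,\vartheta(\sigma)u_i$ with $u\in V^q$, so the linear nodes form a basis of $V^q$. The coefficients of $x_{1,i}^2$ and $x_{1,i}x_{\gamma,j}$ in the product of two nodes $u,u'$ are $\langle Tu,u'\rangle$, where

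$$T=\mathbf E_{ii}\otimes I\qquad\text{and}\qquad T=\mathbf E_{ij}\otimes\vartheta(\gamma)+\mathbf E_{ji}\otimes\vartheta(\gamma)^{-1},\tag{3.1}$$

respectively, and the $\mathbf E_{ij}$ are matrix units. We let $\mathcal G$ act diagonally on $V^q$.

**Lemma 3.4.** *Let $Y$ be the span of a set $A$ of linear nodes that has at most $b$ linear neighbors outside $A$. Then*

$$\dim(Y+\sigma Y)-\dim Y\le Cb|\sigma|\qquad(\sigma\in\mathcal G).$$

*In particular, $\overline\beta(\vartheta)\ge\dim\vartheta$.*

*Proof.* Set $\delta(T):=\dim(Y+TY)-\dim Y$. Both $\delta(T+T')$ and $\delta(TT')$ are at most $\delta(T)+\delta(T')$.

Let $B$ be the set of linear nodes that are neither in $A$ nor adjacent to $A$. For $T$ in (3.1), we have $TY\subseteq B^\perp$. Since $\sum_i\mathbf E_{ii}=I$, also $Y\subseteq B^\perp$. As $\dim B^\perp\le\dim Y+b$, it follows that $\delta(T)\le b$.

Because $i\ne j$, both $\mathbf E_{ij}\otimes\vartheta(\gamma)$ and $\mathbf E_{ji}\otimes\vartheta(\gamma)^{-1}$ are products of two operators in (3.1). For $s\in S$, multiplying them along a fixed path from $(1,i)$ to $(s,i)$ in the periodic graph gives $\mathbf E_{ii}\otimes\vartheta(s)$. Summing over $i$ yields $\delta(I\otimes\vartheta(s))\le Cb$, and the inequality follows.

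If $A$ is a connected component of the graph on the linear nodes, then $b=0$ and $Y$ is a nonzero submodule of $V^q$. Hence $|A|\ge\dim\vartheta$. $\square$

For the next two statements, let $\mathcal H\subseteq\mathcal G$ be a subgroup. Let $\rho$ be an irreducible unitary representation of $\mathcal H$, of dimension $d$, that occurs in the complexification of $\vartheta$.

**Proposition 3.5.** *Let $R\ge1$ and let $h$ be a random element of $\mathcal H$ with $|h|\le R$. Suppose that*

$$\mathbb E\,\rho(h)T\rho(h)^{-1}=\frac{\operatorname{Trace}T}{d}\,I\qquad\text{for all }T\in\mathbb C^{d\times d}.\tag{3.2}$$

*Then $\beta(\vartheta)\ge cd/R$.*

*Proof.* Set $b:=\beta(\vartheta)$. We may assume $d\ge3b$. Fix an $\mathcal H$-equivariant surjection $\pi:V^q\otimes\mathbb C\to\mathbb C^d$. For a set $A$ of linear nodes of an optimal basis, define $\operatorname{rk}A:=\dim\pi(\operatorname{span}_{\mathbb C}A)$. This function is monotone, subadditive and at most $|A|$.

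The chordal extension provides a rooted tree decomposition of the graph on the linear nodes, with bags $K_\tau$ of size at most $b$. Let $A_\tau$ be the set of nodes that lie in a bag below $\tau$ but not in $K_\tau$. At the root, $\operatorname{rk}A_\tau\ge d-b\ge d/3$. Choose a lowest $\tau$ with $\operatorname{rk}A_\tau\ge d/3$.

The set $A_\tau$ is the union of the pieces $(A_{\tau'}\cup K_{\tau'})\setminus K_\tau$ over the children $\tau'$ of $\tau$. Each piece has rank less than $d/3+b\le2d/3$, and its outside neighbors lie in $K_\tau$. Take a piece of rank at least $d/3$ if there is one. Otherwise, add pieces until the rank reaches $d/3$. In both cases we obtain a set $A$ with at most $b$ outside neighbors and $d/3\le\operatorname{rk}A\le2d/3$.

Let $P$ be the orthogonal projection onto $W:=\pi(\operatorname{span}_{\mathbb C}A)$. The inequality of Lemma 3.4 passes to images under $\pi$. Thus

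$$\operatorname{Trace}\big(P\rho(h)P\rho(h)^{-1}\big)\ge\dim(W\cap\rho(h)W)\ge\dim W-CbR.$$

By (3.2), the left side has expectation $(\dim W)^2/d$. Therefore $CbR\ge\dim W\,(1-\dim W/d)\ge2d/9$. $\square$

A uniform element of $\mathcal G$ gives $\beta(\vartheta)\ge c\dim\vartheta/\operatorname{diam}(\mathcal G)$. The classification requires the following refinement.

**Corollary 3.6.** *Let $\mathcal H$ be generated by the images of fixed elements $\gamma_1,\dots,\gamma_t\in\Gamma$. Suppose that all elements of $[\mathcal H,\mathcal H]$ have length at most $R$, where $R\ge1$. Then there is a nonzero $\xi\in\mathbb R^t$ such that $\psi(\gamma_i)=\mathrm e(\xi_i)$ defines a character of $\mathcal H$ with $\rho\otimes\psi\cong\rho$, and*

$$\beta(\vartheta)\ge cd\min\{1/R,|\xi|\}.$$

*Proof.* Let $\Psi$ be the group of linear characters with $\rho\otimes\psi\cong\rho$, and let $\mathcal K$ be the intersection of their kernels. The generators identify $\mathcal H/\mathcal K$ with some $\mathbb Z^t/\Lambda$, and $\Psi$ with $\Lambda^*/\mathbb Z^t$. Let $\xi$ be a shortest nonzero vector of $\Lambda^*$. By the transference theorem [Ban93], the covering radius of $\Lambda$ is at most $t/|\xi|$. We can thus choose coset representatives of $\mathcal K$ of length $O(1/|\xi|)$.

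Let $h=h_1h_2$, where $h_1$ is a uniform representative and $h_2$ is an independent uniform element of $[\mathcal H,\mathcal H]$. Averaging over $h_2$ turns a matrix $T$ into a sum of matrices $T_\psi$, indexed by linear characters, with $\rho(\sigma)T_\psi\rho(\sigma)^{-1}=\psi(\sigma)T_\psi$. By Schur's Lemma, $T_\psi\ne0$ implies $\psi\in\Psi$, and $T_1$ is scalar. Averaging over $h_1$ removes all $T_\psi$ with $\psi\ne1$. Hence (3.2) holds, and Proposition 3.5 applies. $\square$

## 4 Classification for Linear Groups

Denote by $\mathcal N$ the free two-step nilpotent group on three generators.

**Theorem 4.1.** *Let $\Gamma$ be a finitely generated subgroup of some $\mathrm{GL}_N(\mathbb C)$ and fix a connected local model. Exactly one of the following cases occurs.*

1. *$\Gamma$ is virtually abelian-by-cyclic. In this case, $\beta$ is bounded.*
2. *$\Gamma$ has a subgroup of finite index isomorphic to $\mathcal N\times\mathbb Z^l$ for some $l\ge0$. In this case, $\beta(\vartheta)\le C(\dim\vartheta)^{1/3}$ for all $\vartheta$, and $\beta(\vartheta)\ge c(\dim\vartheta)^{1/3}$ for representations of arbitrarily large dimension.*
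3. *$\beta(\vartheta)\ge c(\dim\vartheta)^{1/2}$ for representations of arbitrarily large dimension.*

*Moreover, $\overline\beta$ is bounded if and only if $\Gamma$ is virtually abelian.*

### 4.1 Congruence Quotients

We first embed $\Gamma$ in some $\mathrm{GL}_N(\mathbb Z_p)$ with $p\ge5$.

- If $\Gamma$ is virtually nilpotent, we choose an embedding in some $\mathrm{GL}_N(\mathbb Z)$ under which a subgroup of finite index is unipotent. Finitely generated torsion-free nilpotent groups have faithful unitriangular integer representations [Seg83, Ch. 5], and we induce from such a normal subgroup of finite index.
- Otherwise, we use Cassels' theorem [Cas76]: a finitely generated field of characteristic zero embeds in $\mathbb Q_p$ for infinitely many $p$, with finitely many prescribed nonzero elements mapped to units.

The closure $\overline\Gamma$ is a compact $p$-adic Lie group [Ser92, Part II]. Let $\mathfrak g\subseteq\mathbb Q_p^{N\times N}$ be its Lie algebra, and set $\mathfrak g':=[\mathfrak g,\mathfrak g]$. Let $L\subseteq\mathfrak g$ be a sufficiently small ball about $0$ for the maximum norm. Then $[L,L]\subseteq pL$, and the sets $U_\nu:=\exp(p^\nu L)$ are open normal subgroups of $\overline\Gamma$. Set

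$$U:=U_0,\qquad\Gamma_0:=\Gamma\cap U,\qquad\mathcal G_\nu:=\overline\Gamma/U_\nu,\qquad\mathcal H_\nu:=U/U_\nu,\qquad Q:=p^\nu.$$

The subgroup $\Gamma_0$ has finite index in $\Gamma$ and is dense in $U$. Choose generators $\gamma_1,\dots,\gamma_t$ of $\Gamma_0$ whose logarithms $X_i$ span $\mathfrak g$. We identify $\mathfrak g^*$ with a subspace of $\mathbb Q_p^t$ through $\alpha\mapsto(\alpha(X_i))_i$.

We use the orbit method [How77] in the following form.

**Theorem 4.2** [BSa08, Thm. 2.6]. *The continuous irreducible representations of $U$ correspond bijectively to the $U$-orbits $\Omega$ of continuous characters of $(L,+)$. The representation attached to $\Omega$ has the character*

$$\exp X\longmapsto|\Omega|^{-1/2}\sum_{\eta\in\Omega}\eta(X).$$

For $\lambda\in\mathfrak g^*$, define

$$\omega_\lambda(X,Y):=\lambda([X,Y]),\qquad E_\lambda:=\{\omega_\lambda(Z,\cdot)\mid Z\in\mathfrak g,\ \omega_\lambda(Z,\mathfrak g')=0\}\subseteq\mathbb Q_p^t.$$

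**Proposition 4.3.** *Suppose that $\omega_\lambda$ has rank $2\kappa>0$. For every $\nu\ge1$, there are a real irreducible representation $\vartheta_\nu$ of $\mathcal G_\nu$ and a nonzero $a_\nu\in\mathbb Z^t$ such that*

$$\dim\vartheta_\nu\asymp Q^\kappa,\qquad\operatorname{dist}_p(a_\nu,E_\lambda)=O(1/Q),\qquad\beta(\vartheta_\nu)\ge cQ^{\kappa-1}\min\{Q^{1/2},|a_\nu|\}.$$

*Here the distance is $p$-adic, $|a_\nu|$ is the Euclidean norm, and the constants may depend on $\lambda$.*

*Proof.* We use two facts about the orbit of a vector $\mu$ under an analytic linear action of the compact group $U$. Both hold because the orbit map is a submersion onto a compact analytic submanifold.

- (a) The orbit meets $\asymp Q^{\dim U\mu}$ balls of radius $1/Q$.
- (b) Every $u\in U$ lies within $O(\|u\mu-\mu\|_p)$ of the stabilizer of $\mu$.

Scale $\lambda$ so that $\lambda(L)\subseteq\mathbb Z_p$. Let $\Omega$ be the orbit of the character $\mathrm e(\lambda(\cdot)/Q)$, where values of $\lambda$ are read modulo $Q$. The attached representation $\rho$ factors through $\mathcal H_\nu$. Since $\dim U\lambda=2\kappa$, fact (a) shows that $\rho$ has dimension $d=|\Omega|^{1/2}\asymp Q^\kappa$. Choose $\vartheta_\nu$ so that its complexification contains $\rho$. By Frobenius reciprocity, $d\le\dim\vartheta_\nu\le2[\Gamma:\Gamma_0]d$.

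By Lemma A.1, Corollary 3.6 applies with $R=O(Q^{1/2})$. Let $\xi$ and $\psi$ be as given there. The exponent of $\mathcal H_\nu$ divides $Q$, so $a_\nu:=Q\xi$ is a nonzero integer vector, and the bound on $\beta$ follows.

It remains to locate $a_\nu$. By Theorem 4.2, $\psi(\exp X)=\eta(X)$ for a $U$-fixed character $\eta$ of $L$. Since $\rho\otimes\psi\cong\rho$, linear independence of characters gives $\eta\Omega=\Omega$. Hence, for some $u\in U$,

$$\eta=\mathrm e\big((u\lambda-\lambda)(\cdot)/Q\big)\qquad\text{and thus}\qquad a_\nu\equiv u\lambda-\lambda\pmod{Q\mathbb Z_p^t}.\tag{4.1}$$

The character $\eta$ is trivial on the $\mathbb Z_p$-module generated by all $vXv^{-1}-X$ with $v\in U$ and $X\in L$. This module is independent of $\nu$ and spans $\mathfrak g'$. So the restriction of $u\lambda-\lambda$ to $\mathfrak g'$ has norm $O(1/Q)$. By (b), there is some $u'\in U$ within $O(1/Q)$ of $u$ that fixes $\lambda|_{\mathfrak g'}$.

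The functional $\alpha:=u'\lambda-\lambda$ vanishes on $\mathfrak g'$ and is therefore fixed by $U$. Thus $(u')^j\lambda=\lambda+j\alpha$ for all integers $j$. Differentiating $p$-adically at $j=0$ gives $\alpha=-\omega_\lambda(\log u',\cdot)$, so that $\alpha\in E_\lambda$. By (4.1), $\|a_\nu-\alpha\|_p=O(1/Q)$. $\square$

### 4.2 Proof of Theorem 4.1

The upper bounds are contained in Proposition 3.3. If $\Gamma$ is not virtually abelian, then $\mathfrak g$ is not abelian. Proposition 4.3 then gives representations of unbounded dimension, and $\overline\beta$ is unbounded by Lemma 3.4. This proves the last assertion.

Two elements of $\mathcal N\times\mathbb Z^l$ with linearly independent images in $\mathcal N/[\mathcal N,\mathcal N]=\mathbb Z^3$ do not commute. An abelian-by-cyclic subgroup thus has an image of rank at most two and has infinite index. Together with the upper bounds, this shows that the three cases exclude each other.

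Assume now that $\Gamma$ is not virtually abelian-by-cyclic and that case 3 fails, that is,

$$\beta(\vartheta)=o\big((\dim\vartheta)^{1/2}\big)\qquad\text{as }\dim\vartheta\to\infty.\tag{4.2}$$

It remains to derive the group structure and the lower bound of case 2. We repeatedly use that a nonzero integer of $p$-adic absolute value $O(1/Q)$ has size at least $cQ$.

Every $\omega_\lambda$ has rank at most two. Indeed, $\kappa\ge2$ would give $\beta(\vartheta_\nu)\ge cQ^{\kappa-1}\ge cQ^{\kappa/2}$, contradicting (4.2).

Choose $\lambda$ so that it vanishes on no nonzero element of the form $[\log x,\log y]$ or $[\log x,[\log y,\log z]]$ with $x,y,z\in\Gamma_0$. This is possible because only countably many hyperplanes are excluded. Then $\omega_\lambda$ has rank two, and (4.2) gives $|a_\nu|=o(Q^{1/2})$.

*Step 1: $E_\lambda$ contains no nonzero rational vector.* Otherwise, it contains a nonzero $\alpha\in\mathbb Z^t$. Since $\alpha$ vanishes on $\mathfrak g'$, the Baker–Campbell–Hausdorff formula shows that $\alpha\circ\log$ is a homomorphism $\Gamma_0\to\mathbb Z$. Since $\alpha=\omega_\lambda(Z,\cdot)$ and $\omega_\lambda$ has rank two, $\omega_\lambda$ vanishes identically on $\ker\alpha$.

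For $x,y$ in the kernel of the homomorphism, we thus have $\lambda([\log x,\log y])=0$. By the choice of $\lambda$, the elements $x$ and $y$ commute. So $\Gamma_0$ is abelian-by-cyclic, a contradiction.

*Step 2: $\dim E_\lambda=2$.* If $E_\lambda=0$, then $|a_\nu|\ge cQ$, which is impossible.

Suppose that $E_\lambda$ is a line. The $2\times2$ minors of $(a_\nu,a_{\nu+1})$ are integers of size $o(Q)$ and of $p$-adic absolute value $O(1/Q)$. They vanish for large $\nu$. Hence, eventually, $a_\nu=m_\nu a$ for a fixed primitive vector $a$ and integers $0<|m_\nu|\le Q^{1/2}$. Then $\operatorname{dist}_p(a,E_\lambda)=O(Q^{-1/2})$ for all large $\nu$. So $a\in E_\lambda$, contradicting Step 1.

*Step 3: the structure of $\Gamma$.* By Step 2, every $\omega_\lambda(Z,\cdot)$ lies in $E_\lambda$, so $\lambda([\mathfrak g,\mathfrak g'])=0$. By the choice of $\lambda$, both $\mathfrak g$ and $\Gamma_0$ are two-step nilpotent. We are therefore using the integer embedding. Every element of $\Gamma_0$ has a unipotent power and hence a rational logarithm. Consequently, $\mathfrak g_{\mathbb Q}:=\mathfrak g\cap\mathbb Q^{N\times N}$ is a rational form of $\mathfrak g$.

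The forms $\omega_\mu$ with $\mu\in\mathfrak g_{\mathbb Q}^*$ make up a rational vector space $\mathcal W$ of decomposable two-forms. Each nonzero form determines a plane in $\mathfrak g_{\mathbb Q}^*$. Any two of these planes meet nontrivially, since otherwise the sum of the forms has rank four.

The planes have no common nonzero vector $\alpha$. Indeed, such a vector would satisfy $\alpha\wedge\omega_\lambda=0$ by linearity and would lie in $E_\lambda$, contradicting Step 1. Pairwise meeting planes without a common line lie in a three-dimensional space $P$. The planes of any proper subspace of $\bigwedge^2P$ do share a line. Hence $\mathcal W=\bigwedge^2P$.

It follows that the annihilator of $P$ is the center of $\mathfrak g$. The homomorphism $\Gamma_0\to P^*$ induced by the logarithm has image isomorphic to $\mathbb Z^3$. Its kernel $Z_0$ is central and free abelian of finite rank. Because $\mathcal W=\bigwedge^2P$, lifts of a basis of the image have three independent commutators, so they generate a copy of $\mathcal N$.

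Choose $\mathbb Z^l\subseteq Z_0$ such that $[\mathcal N,\mathcal N]\oplus\mathbb Z^l$ has finite index in $Z_0$. Then $\mathcal N\times\mathbb Z^l$ has finite index in $\Gamma$.

*Step 4: the cube root.* By Hensel's lemma, there is $\theta\in\mathbb Z_p$ with $\theta^3=1+p^3$. It is an algebraic integer of degree three. Let $y_0,y_1,y_2$ be integer linear forms on $\mathbb Q^t$ that restrict to coordinates on $P$. Since $\mathcal W=\bigwedge^2P$, we can choose a new $\lambda$, with $\omega_\lambda$ of rank two, such that

$$E_\lambda=\{a\in P\otimes\mathbb Q_p\mid y_0(a)+\theta y_1(a)+\theta^2y_2(a)=0\}.$$

Apply Proposition 4.3 to this $\lambda$. If $a_\nu\notin P$, one of finitely many integer linear forms defining $P$ is nonzero at $a_\nu$. Its value has $p$-adic absolute value $O(1/Q)$, so $|a_\nu|\ge cQ$.

If $a_\nu\in P$, then $y_0(a_\nu)+\theta y_1(a_\nu)+\theta^2y_2(a_\nu)$ is nonzero and has $p$-adic absolute value $O(1/Q)$. In $\mathbb Z[\theta]\subseteq\mathbb Z_p$, it divides its norm, which is a nonzero integer of size $O(|a_\nu|^3)$. So $|a_\nu|\ge cQ^{1/3}$.

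In both cases, $\beta(\vartheta_\nu)\ge cQ^{1/3}$ and $\dim\vartheta_\nu\asymp Q$. $\square$

**Example 4.4.** Case 1 contains all crystallographic groups, the integer Heisenberg group, all groups $\mathbb Z^l\rtimes\mathbb Z$, and $\mathbb Z[1/2]\rtimes\mathbb Z$ with the action by doubling. Exponential volume growth of the lattice is thus compatible with bounded blocks. The metabelian group generated by $x\mapsto x+1$, $x\mapsto2x$ and $x\mapsto3x$ belongs to case 3.

**Example 4.5.** Let $\Gamma$ be the integer Heisenberg group with $2\kappa$ standard generators $\gamma_i$. Its reduction modulo a prime $p$ has a complex irreducible representation of dimension $p^\kappa$. A uniform product $\prod_i\gamma_i^{z_i}$ with $0\le z_i<p$ is uniform modulo the center, so it satisfies (3.2) with $R=O(p)$. Propositions 3.3 and 3.5 give

$$\beta(\vartheta)\asymp p^{\kappa-1}\asymp(\dim\vartheta)^{1-1/\kappa}.$$

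For $\kappa=2$, Proposition 3.3 gives $\beta(\vartheta)=O((\dim\vartheta)^{1/2})$ for all $\vartheta$. The exponent in case 3 is therefore sharp.

## 5 Concluding Remarks and Open Directions

With maximal chordal extensions, stabilization of the block size is a property of virtually abelian lattices. An adapted basis and a banded chordal extension enlarge this class to exactly the virtually abelian-by-cyclic ones. For all other linear groups, the blocks grow at least like a power of the number of variables along the quotients $\mathcal G_\nu$, since $|\mathcal G_\nu|=O(Q^{N^2})$.

These results concern the size of the relaxation. Remark 3.2 describes certificates that the bounded blocks retain, but we do not claim that the first sparsity step converges to the minimum.

The upper bounds hold without linearity and cover, for instance, the lamplighter group $(\mathbb Z/2)\wr\mathbb Z$. Linearity in characteristic zero enters only through the congruence quotients. We leave open whether bounded $\beta$ forces every finitely generated residually finite group to be virtually abelian-by-cyclic, and which growth exponents between $1/2$ and $1$ occur.

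## A Short Words for Commutators

We use the notation of Section 4.1. The argument is a successive approximation by commutators, in the spirit of the Solovay–Kitaev method of [GS04].

**Lemma A.1.** *Every element of $[\mathcal H_\nu,\mathcal H_\nu]$ has length $O(p^{\nu/2})$.*

*Proof.* For $X,Y\in L$, the Baker–Campbell–Hausdorff formula gives

$$\log(e^Xe^Y)=X+Y+O(\|X\|\,\|Y\|),\tag{A.1}$$

$$\log[e^X,e^Y]=[X,Y]+O\big(\|X\|\,\|Y\|\max\{\|X\|,\|Y\|\}\big),\tag{A.2}$$

with $p$-adic norms and error terms in $\mathfrak g'$. In particular, $\log[\Gamma_0,\Gamma_0]\subseteq\mathfrak g'$.

Let $M\subseteq L$ be the $\mathbb Z_p$-span of the brackets $[X_i,X_{i'}]$. It is open in $\mathfrak g'$. Hence there is $j_0$ such that the following two statements hold for all $j\ge j_0$.

First, by (A.1), $\exp(p^jM)$ is a group on which the logarithm is additive modulo $p^{j+1}M$. Second, by (A.2), the commutator

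$$\big[\gamma_i^{\,p^{\lfloor j/2\rfloor}},\gamma_{i'}^{\,p^{\lceil j/2\rceil}}\big]$$

has logarithm congruent to $p^j[X_i,X_{i'}]$ modulo $p^{j+1}M$. Its length is $O(p^{j/2})$.

Multiplication by at most $pt^2$ of these commutators therefore carries any element of $\exp(p^jM)$ into $\exp(p^{j+1}M)$.

The subgroup $[\Gamma_0,\Gamma_0]\cap\exp(p^{j_0}M)$ contains $[\Gamma_0,\Gamma_0]\cap U_j$ for large $j$, so it has finite index in $[\Gamma_0,\Gamma_0]$. Lift a given element of $[\mathcal H_\nu,\mathcal H_\nu]$ to $[\Gamma_0,\Gamma_0]$. A factor of bounded length moves it into $\exp(p^{j_0}M)$. Successive corrections then move it into $\exp(p^\nu M)\subseteq U_\nu$. The total length is

$$O(1)+\sum_{j<\nu}O(p^{j/2})=O(p^{\nu/2}).\qquad\square$$
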